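# Three Nodes Suffice Along a Trajectory: A Smooth Kolmogorov–Arnold Theorem and Error Estimation for Discovering Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order error bounds for Kolmogorov–Arnold networks (KANs) usually assume that the target is a superposition of smooth univariate functions. On a cube this assumption fails in general. In the discovery of dynamics, however, the error is measured along a trajectory, and we show that there the assumption always holds. On every smooth compact curve in $\mathbb R^d$, every smooth function is exactly a two-layer KAN with three hidden nodes and smooth activations. The inner functions depend only on the curve. The outer functions depend linearly on the target, with no loss of derivatives in $C^r$ for $r\ge2$. For $d\ge4$, there is a trajectory on which two nodes cannot even approximate the vector field. It follows that B-spline KANs of width three, degree $k$ and grid size $G$, combined with a discovery-stable linear multistep method of order $p$, recover any smooth field on the sampled trajectory with error $O(h^p+G^{-k-1})$.

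## 1. Introduction

A dynamical system is often known only through one observed solution. Linear multistep methods (LMMs) turn samples of that solution into equations for the governing vector field, and a network is fitted to these equations. The resulting error is bounded by a discretization term plus the approximation error of the network [2, 3, 4]. Hu, Tian and Guo [1] developed this method for two-layer B-spline KANs,
$$
\boldsymbol x\mapsto\sum_{j=1}^N\phi_j\Big(\sum_{i=1}^d\psi_{j,i}(x_i)\Big).\tag{1.1}
$$

Their approximation bound assumes a representation (1.1) of the target. It is of first order at best, and it contains a Lipschitz constant that is not estimated. The higher-order bound of Liu et al. [5] assumes a smooth representation. Yet the loss and the error seminorm in [1] involve only points of the trajectory. This suggests a question: *does a smooth representation always exist along a trajectory, and how many hidden nodes does it need?* A long trajectory can wind densely through a region of high dimension, while the inner functions see one coordinate at a time. One might therefore expect the width to grow with $d$ or with the observation time.

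Several lines of work come close to this question. Kolmogorov's theorem [6] gives width $2d+1$ and has been applied on attractors [7], but its univariate functions are only continuous. The Ostrand–Sternfeld theory [8, 9] gives three terms on a one-dimensional compact space. It is also a continuous theory, and it does not require the inner maps to be sums of univariate functions. Differentiable versions are known for suitably chosen planar embeddings of certain trees [10], and interpolation on lines by ridge functions is analyzed in [11]. Neither covers an arbitrary curve. On cubes, smooth approximate superpositions can be constructed with growing width [12], while spline KANs of any depth suffer from the curse of dimensionality [13]. Rates adapted to low-dimensional sets are available for ReLU networks of growing size [2, 14], but they do not give exact representations.

We prove that **three hidden nodes suffice, for every smooth trajectory in every dimension, and that three cannot be replaced by two**. One node is linear and handles small neighborhoods of finitely many points. The other two coincide near the places where they fail to separate the curve, so that they cancel there, and elsewhere they act as a difference operator. We borrow staircase inner functions from Kolmogorov [6], a periodization modeled on Mather's rolling-up construction [15], and the classical distortion estimate of Denjoy [16]. Higher derivatives are controlled by an inequality of Lasota–Yorke type.

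Sections 2.1 and 2.2 give background and notation. Section 2.3 proves the representation theorem, and Sections 2.4 and 2.5 give upper and lower approximation bounds. Section 3 describes the discovery problem, Section 4 estimates its error, and Section 5 discusses examples and limitations.

## 2. B-Spline KANs Approximation on Curves

### 2.1. Limits of the Kolmogorov–Arnold theorem

Two known obstructions show what can be hoped for.

**Lemma 2.1** (Vitushkin–Henkin [17]). *Given finitely many $C^1$ functions $q_j$ on a square, some polynomial is not of the form $\sum_j\phi_j\circ q_j$ with continuous $\phi_j$.*

**Lemma 2.2** (see [9, Theorem 2]). *Given continuous functions $q_1,q_2$ on a circle, some continuous function is not of the form $\phi_1\circ q_1+\phi_2\circ q_2$ with continuous $\phi_1,\phi_2$.*

Thus a representation theorem with fixed smooth inner functions is impossible on submanifolds of dimension at least two. On a periodic orbit, any such theorem that covers continuous targets needs three terms.

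### 2.2. B-spline KANs framework

We use the following notation.

- A *curve* $\Gamma\subset(-R,R)^d$, $d\ge2$, is a compact one-dimensional $C^\infty$ submanifold. It may have boundary and need not be connected.
- Derivatives on $\Gamma$ are taken in arclength. On $\Gamma$ or $\mathbb R$ we write $\|F\|_r=\max_{l\le r}\sup|F^{(l)}|$. The Euclidean modulus of continuity of $F$ on $\Gamma$ is $\omega_F$.
- A function is *additive* if it has the form $u(\boldsymbol x)=\sum_i\psi_i(x_i)$.
- A smooth function $u$ *embeds* a relatively open set $U\subset\Gamma$ if $u|_U$ is injective with nowhere vanishing derivative. For $F$ compactly supported in $U$, we write $u_*F$ for $F\circ(u|_U)^{-1}$, extended by zero to $\mathbb R$.
- $\mathcal{NN}(k,G,N)$ is the set of networks (1.1) whose activations are $C^{k-1}$ splines of degree $k\ge1$ on $G$ equal subintervals. Inner splines are defined on $[-R,R]$. Each outer spline is defined on a compact interval containing the range of its argument.

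### 2.3. Smooth representation with three nodes

In Lemmas 2.3 and 2.4, $\Gamma$ has no boundary. Call $c$ an *$i$-regular value* if it is a regular value of $x_i|_\Gamma$. By Sard's theorem almost every $c$ is $i$-regular, and for such $c$ the set $\Gamma\cap\{x_i=c\}$ is finite.

**Lemma 2.3** (Cutting the curve). *There are a linear function $\ell$ and finite sets $X_1,\dots,X_d\subset\mathbb R$ such that:*

1. *the set $Z=\Gamma\cap\bigcup_i\{x_i\in X_i\}$ is finite and meets every component of $\Gamma$;*
2. *$\ell$ embeds $\Gamma\cap Q$ for every open box $Q$ that is a component of $\mathbb R^d\setminus\bigcup_i\{x_i\in X_i\}$.*

*Proof.* Let $E$ be the set of $\boldsymbol p\in\Gamma$ for which no coordinate $p_i$ is $i$-regular. Near each point of $\Gamma$, some $x_i$ is a local coordinate, and it maps $E$ into a null set. Hence $E$ has length zero.

The normal bundle $\{(\boldsymbol p,\boldsymbol\lambda):\boldsymbol\lambda\perp T_{\boldsymbol p}\Gamma\}$ has dimension $d$, and its part over $E$ is null. The image of that part under $(\boldsymbol p,\boldsymbol\lambda)\mapsto\boldsymbol\lambda$ is therefore null. Choose a regular value $\boldsymbol\lambda$ of this map outside that image. Its preimage is compact and discrete. So $\ell(\boldsymbol x)=\boldsymbol\lambda\cdot\boldsymbol x$ has finitely many critical points on $\Gamma$, none of them in $E$.

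For each critical point $\boldsymbol p$, choose $i=i(\boldsymbol p)$ such that $p_i$ is $i$-regular, and put $p_i$ into $X_i$. Every component of $\Gamma$ contains a critical point, so (1) holds.

Each $\boldsymbol p\in\Gamma$ has an open neighborhood $W_{\boldsymbol p}\subset\mathbb R^d$ meeting $\Gamma$ in an arc with no critical point other than possibly $\boldsymbol p$. If $\boldsymbol p$ is critical, we also require $x_{i(\boldsymbol p)}$ to be strictly monotone on this arc. Add finitely many $i$-regular values to each $X_i$, so that every box meeting $\Gamma$ lies in some $W_{\boldsymbol p}$. If that $\boldsymbol p$ is critical, the box meets the arc on only one side of $\boldsymbol p$. This proves (2). ∎

**Lemma 2.4** (Inner functions). *There are a linear function $u_1$, smooth additive functions $u_2,v,v^*$, open sets $U_1,U_2\subset\Gamma$, a cutoff $\chi\in C_c^\infty(U_1)$, and closed arcs $S_\mu\subset L_\mu\subset\Gamma$, $1\le\mu\le m$, such that:*

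1. *$u_1$ embeds $U_1$ and $u_2$ embeds $U_2$;*
2. *the $S_\mu$ are disjoint, and the support of $1-\chi$ lies in the union of their interiors;*
3. *$v,v^*\ge0$, and their restrictions to $\Gamma$ are compactly supported in $U_2$;*
4. *$v>0$ on $L_\mu$, while $v^*$ vanishes near $S_\mu$ and is positive somewhere on $L_\mu$.*

*Proof.* Take $\ell,X_i,Z$ from Lemma 2.3. Put $Z_i=\{z_i:\boldsymbol z\in Z\}$ and $Y=\Gamma\cap(Z_1\times\dots\times Z_d)$. The set $Y$ is finite and contains $Z$, so $\Gamma\setminus Y$ consists of finitely many open arcs.

On each of these arcs some $x_i$ is nonconstant, and hence takes an $i$-regular value outside $Z_i$. Choose one such value for each arc and collect the values in sets $X_i^*$. Then
$$
Z^*=\Gamma\cap\bigcup_i\{x_i\in X_i^*\}
$$
is finite and meets every arc of $\Gamma\setminus Y$.

A generic linear function $u_1$ separates the points of $Y\cup Z^*$ and has nonzero derivative along $\Gamma$ at each of them. It therefore embeds a neighborhood $U_1$ of this set. Choose $\chi\in C_c^\infty(U_1)$ equal to one near $Y\cup Z^*$.

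Around the points of $Y\cup Z^*$, remove small open arcs whose closures are disjoint and lie in the interior of $\{\chi=1\}$. What remains are the arcs $S_\mu$, and (2) holds. Choose a closed arc $L_\mu\subset\Gamma\setminus Y$ containing $S_\mu$ and a point of $Z^*$.

Let $v^*=\sum_iv_i^*(x_i)$, where $v_i^*\ge0$ is smooth, positive on $X_i^*$, and supported close to $X_i^*$. The compact set $Z\cup\bigcup_\mu S_\mu$ misses all the hyperplanes $\{x_i\in X_i^*\}$. So $v^*$ vanishes near this set if the supports are small enough.

Let $v=\sum_iv_i(x_i)$, where $v_i\ge0$ is smooth and vanishes exactly on the closed $\delta$-neighborhood of $Z_i$. The zero set of $v$ is a union of cubes centered at the points of $Z_1\times\dots\times Z_d$. For small $\delta$ it misses every $L_\mu$, which gives (4).

The support $D$ of $(v+v^*)|_\Gamma$ is compact and misses $Z$. For small $\theta>0$ it is therefore contained in
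$$
U_2=\{\boldsymbol x\in\Gamma:\operatorname{dist}(x_i,X_i)>\theta\text{ for all }i\}.
$$
This gives (3).

Finally, choose smooth functions $s_i$ with $s_i(t)=\#\{c\in X_i:c<t\}$ whenever $\operatorname{dist}(t,X_i)>\theta$. Take an integer $b>\max_i\#X_i$ and a number $\Lambda>\max_\Gamma\ell-\min_\Gamma\ell$, and set
$$
u_2=\ell+\Lambda\sum_{i=1}^db^{\,i-1}s_i(x_i).
$$
On $U_2$, the function $u_2-\ell$ is constant in each box. The constants of different boxes differ by at least $\Lambda$. By Lemma 2.3, $u_2$ embeds $U_2$. ∎

The third inner function will be $u_3=u_2+v^*+\varepsilon v$. In the coordinate $u_2$, the expression $\phi(u_3)-\phi(u_2)$ is a difference operator. Its step is of order $\varepsilon$ on $S_\mu$ and of order one where $v^*>0$. The next lemma uses these two scales to invert the operator up to a small remainder.

**Lemma 2.5** (A difference equation). *Let $w,w^*\in C_c^\infty(\mathbb R)$ be nonnegative, with $|(w^*)'|\le1/4$. Let $K\subset L$ be compact intervals such that $w>0$ on $L$, $w^*=0$ near $K$, and $w^*(q)>0$ for some $q\in L$. Put*
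$$
\eta(y)=y+w^*(y)+\varepsilon w(y).
$$
*For every sufficiently small $\varepsilon>0$ there are linear operators $\mathcal S,\mathcal R$, acting on continuous functions $H$ supported in $K$ and bounded from $C^r$ to $C^r$ for every $r\geq 0$, such that*
$$
(\mathcal SH)\circ\eta-\mathcal SH=H-\mathcal RH,\qquad\operatorname{supp}\mathcal RH\subset\{w+w^*>0\}.\tag{2.1}
$$
*Moreover, with $C$ independent of $r$ and $\varepsilon$,*
$$
\begin{aligned}
\|\mathcal RH\|_2&\le C\varepsilon\|H\|_2,\\
\|(\mathcal RH)^{(r)}\|_0&\le\varepsilon^{-1}(C\varepsilon)^r\|H^{(r)}\|_0+C_{r,\varepsilon}\|H\|_{r-1}\qquad(r\ge3).
\end{aligned}\tag{2.2}
$$
*A second such pair satisfies (2.1) and $\|\mathcal RH\|_0\le\varepsilon\|H\|_0$ in place of (2.2).*

*Proof.* Constants $c,C>0$ are independent of $\varepsilon$. For small $\varepsilon$ we have $1/2\le\eta'\le3/2$ and $|\eta''|\le C$.

Let $I$ be the component of $\{w+w^*>0\}$ containing $L$. It is bounded, its endpoints are fixed by $\eta$, and $\eta(y)>y$ on $I$. The iterates $y_n=\eta^n(q)$ therefore tend to the two ends of $I$ as $n\to\pm\infty$. The intervals $J_n=[y_{n-1},y_{n+1}]=\eta^n(J_0)$ satisfy
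$$
\sum_{n\in\mathbb Z}|J_n|=2|I|,\qquad|J_0|\ge w^*(q).\tag{2.3}
$$

*Step 1: construction.* Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,q]$ and $1$ on $[q+w^*(q),\infty)$. On $I$ define
$$
P=\sum_{n\in\mathbb Z}H\circ\eta^n,\qquad
\mathcal SH=\sum_{n\ge1}H\circ\eta^{-n}-\sigma\,\big(P-P(q)\big).
$$
The sums are locally finite, and $P\circ\eta=P$. Near the left end of $I$ we have $\mathcal SH=0$. Near the right end the first sum in $\mathcal SH$ equals $P$, so $\mathcal SH=P(q)$.

Extend $\mathcal SH$ to $\mathbb R$ by these two constants. Only finitely many iterates occur on the remaining compact interval, so $\mathcal S$ is bounded on every $C^r$. Telescoping gives (2.1) with
$$
\mathcal RH=\rho\,\big(P-P(q)\big),\qquad\rho=\sigma\circ\eta-\sigma.\tag{2.4}
$$
Here $\operatorname{supp}\rho\subset J_0$, $0\le\rho\le1$ and $\|\rho\|_2\le C$. Outside $I$, both sides of the identity in (2.1) vanish.

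*Step 2: distortion.* On $J_0$ put $\nu_n=(\log(\eta^n)')'$. Then $\nu_0=0$, and for all $n\in\mathbb Z$,
$$
\nu_{n+1}-\nu_n=\Big(\frac{\eta''}{\eta'}\circ\eta^n\Big)(\eta^n)'.\tag{2.5}
$$
Integrating and using (2.3) gives $\int_{J_0}|\nu_n|\le C$. Thus the values of $(\eta^n)'$ on $J_0$ differ by a bounded factor, and so $(\eta^n)'\le C|J_n|$. Inserting this into (2.5) gives $|\nu_n|\le C$.

Call $n$ *active* if $J_n$ meets $K$. The active indices are consecutive; let $n_0$ be the least. Fix a compact interval $K'$ containing $K$ in its interior, on which $w^*=0$ and $w>0$.

If $y\in J_n\cap K$, then $J_n\subset[\eta^{-2}(y),\eta^2(y)]$. This interval has length at most $C\varepsilon$, because $\eta(y)-y=\varepsilon w(y)$ and $\eta^{\pm1}$ are $2$-Lipschitz. For small $\varepsilon$, every active $J_n$ therefore lies in $K'$, and $c\varepsilon\le|J_n|\le C\varepsilon$. By (2.3) there are at most $C/\varepsilon$ active indices.

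On $K'$ we have $\eta''=\varepsilon w''$, so (2.5) is $O(\varepsilon^2)$ for active $n$. Hence
$$
0<(\eta^n)'\le C\varepsilon,\qquad|\nu_n-\nu_{n_0}|\le C\varepsilon
\qquad\text{on }J_0\text{, for active }n.\tag{2.6}
$$

*Step 3: estimates.* Only active indices contribute to $P$ on $J_0$. There,
$$
P''-\nu_{n_0}P'=\sum_{n\text{ active}}\Big[(H''\circ\eta^n)\big((\eta^n)'\big)^2+(H'\circ\eta^n)(\eta^n)'(\nu_n-\nu_{n_0})\Big].
$$
By (2.6), the right side is at most $C\varepsilon\|H\|_2$ in absolute value. Since $P(y_0)=P(y_1)$, the derivative $P'$ vanishes somewhere in $J_0$. Gronwall's inequality gives $|P'|\le C\varepsilon\|H\|_2$ on $J_0$. The same bound follows for $P''$ and for $P-P(q)$. With (2.4), this proves the first estimate in (2.2).

The only terms of $(\mathcal RH)^{(r)}$ that contain $H^{(r)}$ are
$$
\rho\sum_{n\text{ active}}(H^{(r)}\circ\eta^n)\big((\eta^n)'\big)^r.
$$
Their sum is bounded by $C\varepsilon^{-1}(C\varepsilon)^r\|H^{(r)}\|_0$. After enlarging $C$, this gives the second estimate.

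*Step 4: the second pair.* Replace $\sigma$ in Step 1 by $l^{-1}\sum_{n=0}^{l-1}\sigma\circ\eta^n$. Then $\rho=(\sigma\circ\eta^l-\sigma)/l$ is compactly supported in $I$ and bounded by $1/l$. We have $|P|\le C\varepsilon^{-1}\|H\|_0$ on $J_0$, and hence on $I$ by invariance. A large $l$ gives $\|\mathcal RH\|_0\le\varepsilon\|H\|_0$. ∎

**Theorem 2.6** (Smooth Kolmogorov–Arnold theorem on curves). *For every curve $\Gamma\subset\mathbb R^d$ there are functions $\psi_{j,i}\in C^\infty(\mathbb R)$ and a linear map $F\mapsto(\phi_1,\phi_2,\phi_3)$ on $C^2(\Gamma)$ such that*
$$
F(\boldsymbol x)=\sum_{j=1}^3\phi_j\Big(\sum_{i=1}^d\psi_{j,i}(x_i)\Big)\qquad\text{for all }\boldsymbol x\in\Gamma.\tag{2.7}
$$
*For every integer $r\ge2$, if $F\in C^r(\Gamma)$, then $\phi_j\in C^r(\mathbb R)$ and*
$$
\|\phi_j\|_r\le C_{\Gamma,r}\|F\|_r .
$$
*In particular, $C^\infty$ targets have $C^\infty$ outer functions. With the same inner functions, every continuous $F$ has a representation (2.7) with continuous $\phi_j$.*

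*Proof.* Each arc of $\Gamma$ can be prolonged slightly and closed up inside a thin tubular neighborhood. Seeley's operator [18] extends functions to the enlarged curve, linearly and boundedly in every $C^r$. We may therefore assume that $\Gamma$ has no boundary.

Apply Lemma 2.4 and put $w=(u_2)_*v$ and $w^*=(u_2)_*v^*$. Multiply $v^*$ by a small positive constant so that $|(w^*)'|\le1/4$. For each $\mu$, Lemma 2.5 applies with $K=u_2(S_\mu)$ and $L=u_2(L_\mu)$. It gives operators $\mathcal S_\mu,\mathcal R_\mu$, all for the same map $\eta$.

Set $u_3=u_2+v^*+\varepsilon v$. This function is additive. It equals $\eta\circ u_2$ on $U_2$ and equals $u_2$ on $\Gamma\setminus U_2$. For any function $\phi$, therefore,
$$
\phi\circ u_3-\phi\circ u_2=\mathbf 1_{U_2}\,(\phi\circ\eta-\phi)\circ u_2\qquad\text{on }\Gamma.\tag{2.8}
$$

Given $F$, let $\mathcal AF=(u_1)_*(\chi F)$. The function $F-(\mathcal AF)\circ u_1$ vanishes wherever $\chi=1$, so it is supported in the interiors of the arcs $S_\mu$. Define
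$$
H_\mu=(u_2)_*\big[\mathbf 1_{S_\mu}\big(F-(\mathcal AF)\circ u_1\big)\big],
$$
$$
\mathcal BF=\sum_\mu\mathcal S_\mu H_\mu,\qquad
\mathcal TF=\mathbf 1_{U_2}\sum_\mu(\mathcal R_\mu H_\mu)\circ u_2 .
$$
The support of $\mathcal TF$ lies in the fixed compact set $\operatorname{supp}(v+v^*)|_\Gamma\subset U_2$. Thus $\mathcal A,\mathcal B,\mathcal T$ are bounded on every $C^r$. By (2.1) and (2.8),
$$
F-\mathcal TF=(\mathcal AF)\circ u_1-(\mathcal BF)\circ u_2+(\mathcal BF)\circ u_3.\tag{2.9}
$$

It remains to invert $\mathrm{Id}-\mathcal T$. Apart from the $\mathcal R_\mu$, the operator $\mathcal T$ is built from finitely many maps $F\mapsto a\,(F\circ\xi)$. Here $a$ and $\xi$ are smooth, independent of $\varepsilon$, and used only on fixed compact sets. Each such map satisfies
$$
\|(a\,(F\circ\xi))^{(r)}\|_0\le\|a\|_0\|\xi'\|_0^r\|F^{(r)}\|_0+C_r\|F\|_{r-1}.
$$
Hence $\mathcal T$ satisfies (2.2) with some constant $C_1\ge1$ independent of $r$ and $\varepsilon$. Enlarge $C_1$ so that the operator built from the second pairs has norm at most $C_1\varepsilon$ on $C(\Gamma)$.

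Now fix a sufficiently small $\varepsilon$ with $C_1^2\varepsilon\le1/2$. Then $\varepsilon^{-1}(C_1\varepsilon)^r\le1/2$ for all $r\ge2$ at once, so
$$
\|\mathcal TF\|_2\le\tfrac12\|F\|_2,\qquad
\|(\mathcal TF)^{(r)}\|_0\le\tfrac12\|F^{(r)}\|_0+C_r\|F\|_{r-1}\quad(r\ge3).
$$
The first inequality gives $\sum_n\|\mathcal T^nF\|_2\le2\|F\|_2$. Apply the second to $\mathcal T^nF$, sum over finitely many $n$, and pass to the limit:
$$
\sum_{n\ge0}\|(\mathcal T^nF)^{(r)}\|_0\le2\|F^{(r)}\|_0+2C_r\sum_{n\ge0}\|\mathcal T^nF\|_{r-1}.
$$
By induction on $r$, the series $\widetilde F=\sum_{n\ge0}\mathcal T^nF$ converges in $C^r$ whenever $F\in C^r$, and $\|\widetilde F\|_r\le C_r'\|F\|_r$. Applying (2.9) to $\widetilde F$ proves (2.7), with
$$
\phi_1=\mathcal A\widetilde F,\qquad\phi_3=-\phi_2=\mathcal B\widetilde F.
$$

For continuous $F$, use the second pairs of Lemma 2.5. The inner functions are unchanged, and the series converges in $C(\Gamma)$. ∎

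### 2.4. B-spline KANs approximation

Write
$$
e_{\mathcal{NN}}(F;k,G,N)=\inf_{g\in\mathcal{NN}(k,G,N)}\ \max_\Gamma|F-g|.
$$
We use the classical spline estimate [19, Chapter 6]. On a fixed compact interval, each $\phi\in C^{k+1}$ has a spline approximant $\phi^G$ of degree $k$ on $G$ equal subintervals with
$$
\|(\phi-\phi^G)^{(l)}\|_0\le CG^{\,l-k-1}\|\phi\|_{k+1},\qquad l=0,1.\tag{2.10}
$$

**Theorem 2.7** (Upper bound at width three). *Let $\Gamma$ be a curve and $k\ge1$. There is $C=C(\Gamma,R,k)$ such that, for all $G\ge1$ and $F\in C^r(\Gamma)$,*
$$
e_{\mathcal{NN}}(F;k,G,3)\le CG^{-r}\|F\|_r,\qquad1\le r\le k+1.
$$
*If $\Gamma$ is connected, every continuous $F$ satisfies $e_{\mathcal{NN}}(F;k,G,3)\le C\omega_F(1/G)$. The inner splines can be chosen independently of $F$. For $r=k+1$, the approximating network has Lipschitz constant at most $C\|F\|_{k+1}$ on $[-R,R]^d$.*

*Proof.* First let $r=k+1$. Take the representation (2.7) and put $u_j^G=\sum_i\psi_{j,i}^G(x_i)$. By (2.10), the ranges of $u_j$ and of all $u_j^G$ on the cube lie in one fixed interval. Approximate $\phi_j$ on that interval. Then
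$$
|\phi_j(u_j)-\phi_j^G(u_j^G)|\le\|\phi_j'\|_0\,|u_j-u_j^G|+\|\phi_j-\phi_j^G\|_0\le CG^{-k-1}\|F\|_{k+1}.
$$
The case $l=1$ of (2.10) gives the Lipschitz bound.

For $r\le k$, extend $F$ beyond any endpoints, boundedly in $C^r$. Convolve in arclength, at scale $1/G$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k$ vanish. The result $F_G$ satisfies
$$
\|F-F_G\|_0\le CG^{-r}\|F\|_r,\qquad\|F_G\|_{k+1}\le CG^{k+1-r}\|F\|_r.
$$
Apply the first case to $F_G$.

Finally, let $\Gamma$ be connected and $F$ continuous. A constant can be absorbed into an outer spline, so we may assume that $F$ vanishes somewhere. Then $\|F\|_0\le CG\,\omega_F(1/G)$. Extend $F$ by constants beyond any endpoints and convolve as before. This gives $\|F-F_G\|_0\le C\omega_F(1/G)$ and $\|F_G\|_{k+1}\le CG^{k+1}\omega_F(1/G)$. The first case again applies. ∎

Along a trajectory, the rate $\omega_F(1/G)$ stated in [1] therefore holds with no representation hypothesis and with a constant independent of $G$.

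### 2.5. Lower bounds on the width and the rate

By Lemma 2.2, the last assertion of Theorem 2.6 fails with two nodes on every periodic orbit. For $d\ge4$ there is a stronger obstruction. It applies to smooth targets, to approximation, and to inner functions that depend on the target.

**Lemma 2.8** (van Kampen–Flores; see [20, Section 5.1]). *For every continuous map from the complete graph $K_5$ to $\mathbb R^2$, the images of some two edges without a common vertex intersect.*

**Theorem 2.9** (Two nodes do not suffice). *For $d\ge4$ there are a smooth vector field $\boldsymbol f$ on $\mathbb R^d$ and a trajectory segment $\Delta$ of $\boldsymbol f$ such that*
$$
\sup_{\boldsymbol x\in\Delta}\big|\boldsymbol f(\boldsymbol x)-\boldsymbol\Psi(u_1(\boldsymbol x),u_2(\boldsymbol x))\big|\ge1
$$
*for all continuous additive $u_1,u_2$ and all maps $\boldsymbol\Psi:\mathbb R^2\to\mathbb R^d$.*

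*Proof.* Draw $K_5$ in $\mathbb R^3$ with straight edges and vertices $(i,i^2,i^3)$, $1\le i\le5$. List its pairs of edges without a common vertex as $(e_n,e_n')$, $1\le n\le15$. Any four vertices are affinely independent, so $e_n\cap e_n'=\emptyset$.

Place a copy of the $n$th pair at the level $(x_4,\dots,x_d)=(n,0,\dots,0)$. The resulting thirty segments are disjoint. By general position they can be joined into one smooth embedded arc $\Delta$. Traverse $\Delta$ with a smooth positive speed that equals $1$ on the copies of the $e_n$ and $3$ on the copies of the $e_n'$. Extend the velocity to a smooth field $\boldsymbol f$ on $\mathbb R^d$.

By additivity,
$$
(u_1,u_2)(\boldsymbol x)=V(x_1,x_2,x_3)+\widetilde V(x_4,\dots,x_d)
$$
with $V$ continuous. Lemma 2.8 gives an index $n$ and points of $e_n$ and $e_n'$ with the same image under $V$. Their copies $\boldsymbol x,\boldsymbol x'\in\Delta$ at level $n$ then have the same image under $(u_1,u_2)$. Since $|\boldsymbol f(\boldsymbol x)-\boldsymbol f(\boldsymbol x')|\ge2$, the error is at least one at one of these points. ∎

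Because $\boldsymbol\Psi$ is arbitrary, further layers cannot remove this obstruction. The standard shattering argument, used on cubes in [1, 13], also shows that no fixed width improves the exponent in Theorem 2.7.

**Proposition 2.10.** *Fix a curve $\Gamma$ and integers $k,r,N\ge1$. There is $c>0$ such that, for $G\ge2$,*
$$
\sup_{\|F\|_r\le1}e_{\mathcal{NN}}(F;k,G,N)\ge c\,(G\log G)^{-r}.
$$

*Proof.* By an affine change of the inner splines, we may take every outer interval to be $[0,1]$. The networks then have $W=N(d+1)(G+k)$ parameters. Choose $n\ge W$ equally spaced points on a fixed subarc. Sums of disjoint bumps in the unit ball of $C^r$ realize every sign pattern on these points, with amplitude $cn^{-r}$.

By Warren's bound, in the form given in [21], $s\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDs/W)^W$ sign vectors. Apply this first to the $nN(G+1)$ affine functions that compare hidden values with outer knots. Once those signs are fixed, the $n$ outputs are polynomials of degree at most $k+1$ in the parameters, and the bound applies again.

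The networks thus realize at most $(CnG)^{2W}$ sign patterns. This is less than $2^n$ for $n=\lceil C'G\log G\rceil$ with $C'$ large. A missing pattern forces an error of at least $cn^{-r}$. ∎

## 3. Dynamical systems and discovery of dynamics

### 3.1. Trajectories

Let $\boldsymbol x(t)$, $0\le t\le T$, be a nonconstant solution of $\dot{\boldsymbol x}=\boldsymbol f(\boldsymbol x)$. Assume that $\boldsymbol f$ is $C^\infty$ near $\Delta=\boldsymbol x([0,T])\subset(-R,R)^d$. By uniqueness of solutions, the velocity never vanishes, and $\Delta$ is an embedded arc or a periodic orbit. Two such segments can meet only if they lie on the same orbit, so any finite union of them is also a curve. Applying Theorem 2.6 to each component of $\boldsymbol f$ gives the following.

**Corollary 3.1.** *On any finite union of nonconstant compact trajectory segments, a smooth vector field coincides with a KAN of shape $[d,3,d]$ with $C^\infty$ activations.*

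### 3.2. Discovery of dynamics

We use the formulation of [1, 2]. Let $h=T/N_1$ and $\boldsymbol x_n=\boldsymbol x(nh)$. Let $f$ be a component of $\boldsymbol f$, and let $x_n$ now denote the corresponding component of $\boldsymbol x_n$. An $M$-step LMM of order $p$ gives the equations
$$
\sum_{m=0}^M\beta_mf_{n-m}=\frac1h\sum_{m=0}^M\alpha_mx_{n-m},\qquad M\le n\le N_1.
$$
They involve $\tau$ consecutive unknowns $f_n\approx f(\boldsymbol x_n)$. Prescribe the first $\tau-(N_1-M+1)$ of these by one-sided differences of order $p$. This yields an invertible triangular system with matrix $\boldsymbol A_h$ and right side $\boldsymbol b_h$.

For a function $g$, let $\vec g$ be its vector of values at the $\tau$ states involved. The error seminorm and the loss are
$$
|g|_{2,h}=\tau^{-1/2}|\vec g|,\qquad J_{a,h}(g)=\tau^{-1}|\boldsymbol A_h\vec g-\boldsymbol b_h|^2.
$$
Consistency of order $p$ gives $J_{a,h}(f)\le Ch^{2p}$.

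Call the method *discovery-stable* if all roots of $\sum_m\beta_mz^{M-m}$ lie in the open unit disc. In that case the spectral condition number $\kappa_2(\boldsymbol A_h)$ is bounded uniformly in $h$ [2, Theorem 5.4]. This covers the backward differentiation formulas and the Adams–Bashforth methods with $M\le6$ [3, 4].

## 4. Convergence Analysis

The reduction of the discovery error to an approximation error is due to [2]. We repeat the short argument, since it must use approximation on $\Delta$ alone.

**Theorem 4.1.** *Let $N\ge3$, and suppose that $f_{\mathcal{NN}}\in\mathcal{NN}(k,G,N)$ satisfies $J_{a,h}(f_{\mathcal{NN}})\le\inf_{\mathcal{NN}(k,G,N)}J_{a,h}+\delta^2$ for some $\delta\geq 0$. Then*
$$
|f_{\mathcal{NN}}-f|_{2,h}\le C\kappa_2(\boldsymbol A_h)\big(h^p+G^{-k-1}+\delta\big),
$$
*where $C$ is independent of $h,G,N$ and $\delta$.*

*Proof.* Let $g$ be the approximant of $f$ from Theorem 2.7, padded with zero nodes. Then
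$$
J_{a,h}(f_{\mathcal{NN}})^{1/2}\le J_{a,h}(g)^{1/2}+\delta\le J_{a,h}(f)^{1/2}+\|\boldsymbol A_h\|\,|g-f|_{2,h}+\delta,
$$
and
$$
|f_{\mathcal{NN}}-f|_{2,h}\le\|\boldsymbol A_h^{-1}\|\big(J_{a,h}(f_{\mathcal{NN}})^{1/2}+J_{a,h}(f)^{1/2}\big).
$$
Combine these with $|g-f|_{2,h}\le CG^{-k-1}$ and $\|\boldsymbol A_h\|\ge\max_m|\beta_m|>0$. ∎

For a discovery-stable method and $\delta=O(h^p)$, width three and $G\asymp h^{-p/(k+1)}$ therefore preserve the full order $p$.

**Theorem 4.2.** *Let $\boldsymbol g$ be the spline KAN of shape $[d,3,d]$ obtained by applying Theorem 2.7, with $r=k+1$, to the components of $\boldsymbol f$. For large $G$, the solution of $\dot{\boldsymbol y}=\boldsymbol g(\boldsymbol y)$ with $\boldsymbol y(0)=\boldsymbol x(0)$ exists on $[0,T]$, and*
$$
\max_{0\le t\le T}|\boldsymbol y(t)-\boldsymbol x(t)|\le CG^{-k-1}.
$$

*Proof.* As long as $\boldsymbol y$ stays in the cube, Theorem 2.7 gives
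$$
|\dot{\boldsymbol y}-\dot{\boldsymbol x}|\le|\boldsymbol g(\boldsymbol y)-\boldsymbol g(\boldsymbol x)|+|\boldsymbol g(\boldsymbol x)-\boldsymbol f(\boldsymbol x)|\le C|\boldsymbol y-\boldsymbol x|+CG^{-k-1}.
$$
Gronwall's inequality gives the estimate up to the exit time. For large $G$, the estimate prevents exit before time $T$. ∎

## 5. Examples and limitations

The seven-dimensional glycolytic oscillator of [1] has a smooth field. Along each nonconstant finite trajectory, that field is exactly a smooth KAN of shape $[7,3,7]$. Cubic splines approximate it there at rate $G^{-4}$, whereas the bound in [1] gives at best $G^{-1}$. The opinion model of [1] has a discontinuous field, but it is linear on time intervals where the interaction graph is constant. On such an interval, shape $[400,3,400]$ represents the field along the trajectory exactly, compared with the shape $[400,801,400]$ used in [1].

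These are statements about representation and asymptotic order, and we report no numerical experiments. The constants depend on the curve and its ambient dimension, and they may be very large. The results do not identify the field away from the trajectory or guarantee that training finds the constructed network.

Two cases remain open here. Exact representation with $C^1$ outer functions for all $C^1$ targets is not proved, because the factor $\varepsilon^{r-1}$ in (2.2) is not small at $r=1$; the approximation bound of Theorem 2.7 does cover these targets. We also do not know whether Theorem 2.9 holds for $d=2,3$.
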